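# Publishing Search Logs – The Optimal Threshold for Probabilistic Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private summary of a search log can contain only items that many users share. For $U$ users with $m$ items each, the algorithm ZEALOUS of Götz et al. achieves $(\epsilon,\delta)$-probabilistic differential privacy with a frequency threshold of order $mL/\epsilon$, where $L=\ln(U/\delta)$.

We determine the optimal threshold up to a constant factor. When $\delta\le\epsilon/20$ and $U$ exceeds a fixed power of $mL/\epsilon$, it is

$$\Phi=\frac1\epsilon\left(\sqrt{mL}+L\left(1+\frac{\ln m}{\ln(2L/\ln U)}+\log^*L-\log^*\frac Lm\right)\right).$$

We first show that an algorithm that sees only the histogram needs a threshold linear in $m$, and that every algorithm needs $\Omega(\Phi)$. We then give an algorithm that publishes all counts with error $O(\Phi)$ with probability one. For $\delta\le U^{-3}$ the same formula, including its iterated logarithms, is optimal for ordinary $(\epsilon,\delta)$-differential privacy.

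## 1 Introduction

*Three may keep a secret, if two of them are dead.* — Benjamin Franklin.

A query posed by one person may identify that person, while a query posed by a million people does not. A publisher of search logs must draw a line between the two. Every item below the line is lost to research, so it should be as low as privacy permits.

Götz, Machanavajjhala, Wang, Xiao and Gehrke [13] studied this problem under probabilistic differential privacy. Their algorithm ZEALOUS, found independently by Korolova et al. [17], removes counts below $\tau$, adds Laplace noise of scale $\lambda=2m/\epsilon$, and removes noisy counts below a second threshold. Their main theorem places the second threshold at about $\tau+\lambda\ln(Um/(2\delta\tau))$, which is of order $mL/\epsilon$.

Later improvements concern the weaker guarantee of indistinguishability, now usually called $(\epsilon,\delta)$-differential privacy. There, Gaussian noise gives a threshold of $O(\sqrt{m\ln(1/\delta)\ln(m/\delta)}/\epsilon)$ [12, 15]. The bounded noise of Dagan and Kur [4] gives $O(\sqrt{m\ln(1/\delta)}/\epsilon)$ when $\ln(1/\delta)\le m/\mathrm{polylog}(m)$.

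We show that the optimal threshold under the original guarantee is $\Theta(\Phi)$. Table 1 lists some special cases.

| Range | ZEALOUS | Optimal |
|---|---|---|
| $\delta\ge U^{-O(1)}$ | $m\ln U$ | $\sqrt{m\ln U}+\ln U\ln(2m)$ |
| $L=U^{\Theta(1)}$, $m\le\sqrt L$ | $mL$ | $L$ |
| $L=U^{\Theta(1)}$, $m=L$ | $L^2$ | $L\log^*L$ |
| $m\ge L\ln^2L$ | $mL$ | $\sqrt{mL}$ |

*Table 1: Thresholds in units of $1/\epsilon$, up to constant factors.*

The number of users matters in two ways. A factor $\ln U$ is unavoidable even when $\delta$ is constant. On the other hand, when $\ln(1/\delta)$ is much larger than $\ln U$, most of the noise patterns that threaten privacy are too rare to affect any user in a typical run. Our algorithm TAPER suppresses these patterns instead of adding enough noise to hide them.

Section 2 gives definitions and Section 3 the lower bounds. Section 4 presents TAPER and the main theorem. Section 5 compares the two privacy guarantees, and Section 6 discusses related work. The longer proofs are in the appendix.

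## 2 Preliminaries

### 2.1 Search Logs

A *search log* is a tuple $S=(S_1,\dots,S_U)$ with $U\ge2$. Each history $S_u$ is a possibly empty set of at most $m$ items from a countable domain $\mathcal D$. Longer histories are first shortened by a fixed rule applied to each user separately. The *frequency* $f_i$ of item $i$ is the number of histories containing it, and $f$ is the *histogram*. Two logs are *neighbors* if they differ in at most one history.

Throughout, $0<\epsilon\le1$ and $0<\delta<1$. We write $\log^*z$ for the number of applications of $\ln$ needed to bring $z$ to at most $1$. Since $2z\le e^z$,

$$\log^*(2z)\le\log^*z+1.\tag{1}$$

### 2.2 Disclosure Limitations

Let $P_S(o)$ be the probability, or density, of output $o$ on input $S$.

**Definition 1 (probabilistic differential privacy [20, 13]).** An algorithm is *$(\epsilon,\delta)$-probabilistic differentially private* if every log $S$ has a set $G_S$ of outputs with $P_S(G_S)\ge1-\delta$ such that

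$$e^{-\epsilon}P_{S'}(o)\le P_S(o)\le e^\epsilon P_{S'}(o)$$

for all $o\in G_S$ and all neighbors $S'$.

As in [13], one set $G_S$ must serve all neighbors. Some later papers use the same name for a weaker condition in which the set depends on $S'$.

**Definition 2 (indistinguishability [7]).** An algorithm is *$(\epsilon,\delta)$-indistinguishable* if $P_S(\mathcal O)\le e^\epsilon P_{S'}(\mathcal O)+\delta$ for all neighbors $S,S'$ and all sets $\mathcal O$ of outputs.

Definition 1 implies Definition 2, as one sees by splitting $\mathcal O$ along $G_S$. For logs that differ in at most $s$ histories, iterating Definition 2 gives

$$P_S(\mathcal O)\le e^{\epsilon s}\big(P_{S'}(\mathcal O)+s\delta\big).\tag{2}$$

### 2.3 Utility Measures

Like ZEALOUS, all algorithms in this paper publish only items that occur in their input.

**Definition 3.** An algorithm has *threshold $T$* if, on every log, with probability at least $1/2$ it publishes all items of frequency at least $T$. It has *error $T$* if it publishes counts and, with probability one, every count is within $T$ of the true frequency. Unpublished items have count zero.

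Error $T$ implies threshold $T+1$. It also lets a reader separate frequent from infrequent items with zero inaccuracy at slack $T$, in the sense of [13]. We prove lower bounds for the threshold and upper bounds for the error.

## 3 Negative Results

In this section we assume

$$\delta\le\epsilon/20,\qquad mL/\epsilon\le U^{1/10},\qquad|\mathcal D|\ge U\ge U_0,\tag{3}$$

where $U_0$ is a sufficiently large absolute constant. Put $K=\lceil U^{0.7}\rceil$ and $M=\lceil U^{0.3}\rceil$.

The first lemma says that a private output cannot point to many records that are all present in the input.

**Lemma 1.** *Let $P_x$, for $x\in\{0,\dots,s\}^N$, be output distributions, and let $k\ge1$. Suppose each $x$ has a set $G_x$ with $P_x(G_x)\ge1-\delta$ on which $P_x(o)\le e^\epsilon P_{x'}(o)$ for every $x'$ obtained by lowering $k$ distinct positive coordinates by one. Let $J$ map outputs to subsets of $[N]$. For uniform $x$ and $o\sim P_x$,*

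$$\Pr\big[\,|J(o)|\ge9(k/\epsilon)^2e^{3\epsilon s/k}\text{ and }x_i>0\text{ for all }i\in J(o)\big]\le1/7.$$

*Proof.* Let $\lambda=3\epsilon/k$ and $n=\lceil3/\epsilon\rceil\le4/\epsilon$. Consider only outputs $o$ for which $J(o)$ has the stated size. For each, fix disjoint sets $J_1,\dots,J_k\subseteq J(o)$ of size at least $8k\epsilon^{-2}e^{\lambda s}$. For $A=(i_1,\dots,i_k)\in J_1\times\dots\times J_k$, define

$$Z_a(x)=\sum_{i\in J_a}e^{-\lambda x_i},\qquad w_A(x)=\prod_{a=1}^k\frac{e^{-\lambda x_{i_a}}}{Z_a(x)}.$$

Then $Z_a(x)\ge8k/\epsilon^2$ and $\sum_Aw_A(x)=1$.

Let $E_t$ be the set of pairs $(x,o)$ for which each $J_a$ contains at most $t$ zero coordinates of $x$. Take $(x,o)\in E_t$ with $t<n$. Lowering one coordinate raises $Z_a$ by at most one. Summing over the tuples $A$ on which $x$ is positive therefore gives

$$\sum_Aw_A(x-\mathbf 1_A)\ge\prod_a e^\lambda\frac{Z_a(x)-t}{Z_a(x)+1}\ge e^{3\epsilon}\Big(1-\frac{\epsilon}{2k}\Big)^k\ge e^{2\epsilon}.$$

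Each pair $(x-\mathbf 1_A,o)$ lies in $E_{t+1}$. Multiply the inequality by $P_x(o)$ and sum over the pairs in $E_t$ with $o\in G_x$. Use $P_x(o)\le e^\epsilon P_{x-\mathbf 1_A}(o)$, substitute $x'=x-\mathbf 1_A$, and use $\sum_Aw_A(x')=1$. This yields

$$e^{2\epsilon}(\Pr[E_t]-\delta)\le e^\epsilon\Pr[E_{t+1}].$$

Iterating, $\Pr[E_0]\le\delta/(1-e^{-\epsilon})+e^{-\epsilon n}\le0.08+0.05<1/7$. The event in the lemma is contained in $E_0$. ∎

### 3.1 Insufficiency of Histograms

**Theorem 1.** *Assume (3). If an $(\epsilon,\delta)$-probabilistic differentially private algorithm has threshold $T$, and its output distribution depends only on the histogram, then $T>\lfloor m\ln U/(30\epsilon)\rfloor$.*

*Proof.* Let $s=\lfloor m\ln U/(30\epsilon)\rfloor$ and suppose $T\le s$. For $x\in\{0,\dots,s\}^K$, let item $i$ be the only item of $s-x_i$ users, and leave all other histories empty. Since $Ks<U$, some history is empty. Filling it with $m$ items produces the histogram in which the corresponding coordinates of $x$ are lowered. So Lemma 1 applies with $k=m$, and by (3) its size bound is at most $M$.

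Let $J$ consist of the unpublished items among these $K$. It contains every $i$ with $x_i=s$, so $|J|\ge M$ with probability $1-o(1)$. With probability at least $1/2$ it contains no $i$ with $x_i=0$. This contradicts Lemma 1. ∎

Thus, for $\delta\ge U^{-O(1)}$, no change of noise distribution improves ZEALOUS by more than a constant factor.

### 3.2 Impossibility of Lower Thresholds

**Theorem 2.** *Assume (3). Every $(\epsilon,\delta)$-probabilistic differentially private algorithm with threshold $T$ has $T=\Omega(\Phi)$. If $\delta\le U^{-3}$, the same holds for every $(\epsilon,\delta)$-indistinguishable algorithm.*

The proof is in Appendix A.1. It uses three families of logs. Trees of nested histories give the ratio of logarithms, fingerprinting codes give the square root, and independent random partitions give the iterated logarithm.

## 4 Achieving Privacy

TAPER starts from a noisy histogram. In each round it pulls stray estimates back towards the true counts and adds less noise than before. Less noise suffices because a user influences a round only through those of their items whose estimates have strayed. Users with too many such items lose weight, and runs with many such users are almost always discarded.

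If $m>U^2$ or $\epsilon<1/U$, the empty output already has error $O(\Phi)$, so we exclude these cases. Set

$$\Lambda=20L,\qquad\eta=\epsilon/300,\qquad R=\lceil\Lambda/\eta\rceil,\qquad r=\Lambda/\ln U.$$

Define $m_1=m$ and

$$m_{j+1}=\max\{m_j/r,\ \ m2^{-j}e^{-\Lambda/m_j}\},\tag{4}$$

and let $q$ be the first index with $m_q\le1$. Finally, let

$$\sigma_j=\frac{\sqrt{m_j\Lambda}}{\eta},\qquad a_j=\frac{2(\sqrt{jm_j\Lambda}+\Lambda)}{\eta},$$

$$t_1=a_1,\qquad t_{j+1}=t_j+4R+a_{j+1},\qquad\tau=t_q+2R.$$

**Algorithm TAPER**

**Input:** A search log $S$ with histogram $f$. Vectors are indexed by the set $I$ of items in $S$. Each $\xi^j$ has fresh independent $N(0,\sigma_j^2)$ coordinates.

1. Set $y^1=f+\xi^1$.
2. For $j=1,\dots,q-1$:
   - (a) Let the *score* $g_u^j$ of user $u$ be the least integer $g\ge0$ with
   $$\sum_{k=1}^j\frac{|\{i\in S_u:|y_i^k-f_i|>t_k+g\}|}{m_{k+1}}\le3.$$
   - (b) Set $w_u^j=\min\{1,\max\{0,2-g_u^j/R\}\}$ and $\tilde f^j=\sum_uw_u^j\mathbf 1_{S_u}$.
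   - (c) Obtain $y_i^{j+1}$ by moving $y_i^j$ to the nearest point within distance $t_j+4R$ of $\tilde f_i^j$ and then adding $\xi_i^{j+1}$.
3. Let $h$ be the least integer $h\ge0$ such that at most $h$ users have $g_u^{q-1}>h$. If $q=1$, let $h=0$.
4. If $\|y^q-f\|_\infty\le\tau$, accept the run with probability $e^{-\eta h}$. If the run is not accepted, return to Step 1.
5. Publish each item with $y_i^q>\tau$, together with $y_i^q$ rounded to the nearest integer.

The two terms of (4) correspond to the two ways a user can have many stray estimates. The second covers their expected number. The first covers deviations of probability about $1/U$. Deviations of probability $\delta$ are handled by Steps 2(b) and 4, and this is the source of the factor $r$ gained per round.

For the analysis we also allow $I$ to include items of frequency zero.

**Lemma 2.** *If $|I|\le e^\Lambda$, then $\Pr[\|\xi^q\|_\infty>a_q]\le e^{-\Lambda}$, and a run is accepted with probability at least $1/3$.*

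*Proof.* The Gaussian tail bound gives

$$p_j:=\Pr[|\xi_i^j|>a_j]\le e^{-a_j^2/(2\sigma_j^2)}\le4^{-j}e^{-2\Lambda/m_j}.$$

Since $m_q\le1$, the first claim follows by a union bound.

Let $k_{u,j}$ count the items $i\in S_u$ with $|\xi_i^j|>a_j$, and put $\theta_j=(\ln U)/m_{j+1}$. By (4), $\theta_j\le\Lambda/m_j$ and $m/m_{j+1}\le2^je^{\Lambda/m_j}$. Hence

$$\ln\mathbb E\,e^{\theta_jk_{u,j}}\le mp_j(e^{\theta_j}-1)\le mp_j\theta_je^{\theta_j}\le2^{-j}\ln U.$$

The noise is independent across rounds, so Markov's inequality gives $\Pr[\sum_{j<q}k_{u,j}/m_{j+1}>3]\le U^{-2}$.

Thus, with probability at least $1-1/U-e^{-\Lambda}\ge1/3$, this sum is at most $3$ for every user and $\|\xi^q\|_\infty\le a_q$. On this event, induction on $j$ shows that $|y_i^j-f_i|>t_j$ only if $|\xi_i^j|>a_j$, that all scores are zero, and that $\tilde f^j=f$. So $h=0$ and $\|y^q-f\|_\infty\le t_q$, and the run is accepted. ∎

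In particular, TAPER runs in expected polynomial time, given real arithmetic and Gaussian samples.

### 4.1 Indistinguishability Analysis

**Theorem 3.** *TAPER is $(21\eta,\,9e^{-\Lambda})$-indistinguishable.*

The proof is in Appendix A.2. Its main step bounds the effect of one history on the weights of other users. When $h<R$, fewer than $R$ of those weights change, each by at most $1/R$.

### 4.2 Probabilistic Differential Privacy Analysis

To meet Definition 1, we reweight the output distribution. Let $S_{-uv}$ be $S$ with the histories of $u$ and $v$ emptied, where $u=v$ is allowed. For an algorithm with countably many outputs, define

$$W_S(o)=\max_u\min_vP_{S_{-uv}}(o).$$

The *reweighted* algorithm outputs $o$ with probability proportional to $W_S(o)$.

**Lemma 3.** *Let $\epsilon_0=\epsilon/14$ and $\delta_0=\epsilon_0^2\delta/(10U^3)$. Reweighting an $(\epsilon_0,\delta_0)$-indistinguishable algorithm makes it $(\epsilon,\delta)$-probabilistic differentially private and increases its error by at most one.*

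*Proof.* Let $G_S$ be the set of $o$ such that $e^{-3\epsilon_0}P_S(o)\le P_{S_{-uv}}(o)\le e^{3\epsilon_0}P_S(o)$ for all $u,v$.

Let $P,P'$ be $P_S$ and $P_{S_{-uv}}$ in either order, and let $B=\{o:P(o)>e^{3\epsilon_0}P'(o)\}$. Two applications of Definition 2 give $P(B)\le e^{-\epsilon_0}P(B)+(1+e^{\epsilon_0})\delta_0$. So $P'(B)\le P(B)\le2.5\,\delta_0/\epsilon_0$. A union bound gives

$$P_S(G_S^c)\le\beta:=5U^2\delta_0/\epsilon_0=\epsilon_0\delta/(2U).$$

Suppose $S'$ agrees with $S$ outside user $a$. Choosing $u=a$ in the maximum, or $v=a$ in the minimum, shows that

$$\min_vP_{S_{-av}}(o)\le W_{S'}(o)\le\max_uP_{S_{-ua}}(o).$$

Hence on $G_S$, both $W_S$ and $W_{S'}$ are within a factor $e^{3\epsilon_0}$ of $P_S$, for every neighbor $S'$.

Choosing $v=u$ gives $W_S\le\sum_uP_{S_{-uu}}$. Therefore

$$W_S(G_S^c)\le U(e^{\epsilon_0}\beta+\delta_0)\le\epsilon_0\delta.$$

The total mass of $W_S$ thus lies in $[e^{-4\epsilon_0},e^{4\epsilon_0}]$ for every $S$. After normalization, the ratios on $G_S$ are within a factor $e^{14\epsilon_0}$ of one, and $G_S^c$ has probability at most $e^{4\epsilon_0}\epsilon_0\delta\le\delta$.

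Finally, every possible output is a possible output of the original algorithm on some $S_{-uu}$. It therefore contains only items of $S$, and its error is larger by at most one. ∎

### 4.3 Utility Analysis

**Theorem 4.** *TAPER has error $2\tau=O(\Phi)$.*

*Proof.* After Step 4, a published count is within $\tau+1/2$ of the frequency, and an unpublished item has frequency at most $2\tau$.

By induction from (4), the sequence $m_j$ is nonincreasing and $m_j\le m2^{1-j}$. Hence $\sum_j\sqrt{jm_j}=O(\sqrt m)$ and

$$\tau=O\big((\sqrt{m\Lambda}+q\Lambda)/\epsilon\big).$$

It remains to count the indices $j<q$. Put $v_j=\Lambda/m_j$, so that $\Lambda/m\le v_j<\Lambda$ for these indices.

- At most $2\sqrt{m/\Lambda}$ of them satisfy $2^j<m/\Lambda$.
- At most $1+\ln m/\ln r$ of them satisfy $m_{j+1}=m_j/r$.
- Every other index has $v_{j+1}=(2^j\Lambda/m)e^{v_j}\ge e^{v_j}$, which raises $\log^*v_j$ by at least one. There are at most $1+\log^*\Lambda-\log^*(\Lambda/m)$ of these.

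Since $r\ge2L/\ln U$, these counts and (1) give $\tau=O(\Phi)$. ∎

### 4.4 Optimality Result

**Theorem 5 (main theorem).** *For all $U\ge2$, $m\ge1$, $0<\epsilon\le1$ and $0<\delta<1$, there is an $(\epsilon,\delta)$-probabilistic differentially private algorithm with error $O(\Phi)$. Under (3), the optimal error and the optimal threshold are both $\Theta(\Phi)$.*

*Proof.* Outside the excluded cases we have $\epsilon\ge1/U$. Since $e^\Lambda=(U/\delta)^{20}\ge2^{15}U^5/\delta$, it follows that $9e^{-\Lambda}\le\epsilon^2\delta/(1960U^3)=\delta_0$. Also $21\eta\le\epsilon_0$. By Theorem 3, Lemma 3 applies to TAPER, and Theorem 4 bounds the error. Theorem 2 gives the lower bound. ∎

## 5 Comparing the Two Guarantees

When $\delta$ is small, the stronger guarantee costs only a constant factor in utility. Theorems 2, 3 and 4 give the following.

**Corollary 1.** *Assume (3) and $\delta\le U^{-3}$. The optimal error and threshold under $(\epsilon,\delta)$-indistinguishability are $\Theta(\Phi)$, and TAPER attains them in expected polynomial time.*

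When $\delta$ is large, the guarantees separate. Fix $m=1$, $\epsilon=1$ and $\delta=1/20$. Indistinguishability then allows a constant threshold [17], while Theorem 5 gives $\Theta(\ln U)$. The dependence on $U$ in the theorem of Götz et al. is therefore forced by their definition.

## 6 Related Work

The closest work is [13], together with [17]. Under indistinguishability the problem is known as partition selection, set union, or sparse histogram release. Desfontaines et al. [5] solved partition selection for $m=1$, and Harrison and Manurangsi [14] extended that solution to Rényi privacy. Karrer et al. [15] and Lebeda and Retschmeier [18] sharpened the constants of Gaussian thresholding. Other work increases the number of published items through adaptive weights [12, 3], or bounds the mass of the missed items [6]. Dagan and Kur [4] obtained the square-root rate in the range stated in the introduction.

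TAPER combines several existing ideas. Correcting the largest errors of a noisy vector goes back to Steinke and Ullman [21], and Ghazi, Kumar and Manurangsi [11] do it in stages. Their bounds depend on the total number of queries, whereas we must control the errors within each history. Stable weights guarded by a private test follow propose-test-release [8], FriendlyCore [23], and Brown, Hopkins and Smith [1]. Charging each user separately across rounds follows Feldman and Zrnic [9].

The first step of Lemma 3 is the pointwise bound of Kasiviswanathan and Smith [16]. Stabilizing an algorithm through inputs with a few records deleted appears in [10, 19]. Fingerprinting lower bounds are due to Bun, Ullman and Vadhan [2], and their combination with group privacy to [21]. Lemma 1 lets us use them with $\ln(U/\delta)$ in place of $\ln(1/\delta)$.

## 7 Conclusions

We have determined how the best threshold for publishing a search log depends on $U$, $m$, $\epsilon$ and $\delta$ throughout the range (3).

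The result is asymptotic. Our constants are large, and we claim no gain at the parameter values used in the experiments of [13]. TAPER is efficient, but we do not know how to sample its reweighted version efficiently. We also leave open the optimal threshold outside (3), and under the weaker requirement that each frequent item separately be published with constant probability.

## A Appendix

### A.1 Proof of Theorem 2

Fix an algorithm with threshold $T$ as in the theorem, and let $s=\lfloor L/(120\epsilon)\rfloor=\Theta(L/\epsilon)$. By (3), $ms\le U^{1/10}$. Note that $\delta=Ue^{-L}$, so $\delta\le U^{-3}$ is equivalent to $L\ge4\ln U$. In that case we use only (2).

A *test* specifies $N$ records (sets of at most $m$ items), $s$ separate users for each record, histories for the remaining users, and a map $J$ from outputs to subsets of $[N]$. The test may be random. Independently of it, draw $x$ uniformly from $\{0,\dots,s\}^N$. Give record $i$ to the first $x_i$ of its users, leave its other users empty, and run the algorithm.

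**Lemma 4.** *If $\Pr[x_i=0\text{ for some }i\in J]\le e^{-L}$, then $\Pr[|J|\ge M]\le1/5$.*

*Proof.* If $L<4\ln U$, then $9\epsilon^{-2}e^{3\epsilon s}\le9\epsilon^{-2}U^{1/10}\le M$. Apply Lemma 1 with $k=1$ to each value of the test. This gives $\Pr[|J|\ge M]\le1/7+e^{-L}$.

If $L\ge4\ln U$, then (2) gives

$$\Pr[i\in J]\le e^{\epsilon s}\big(\Pr[i\in J\mid x_i=0]+s\delta\big)\le e^{\epsilon s}(s+1+sU)e^{-L}.$$

Since $Ns\le U$, summing over $i$ gives $\Pr[J\ne\emptyset]\le3U^2e^{-3L/4}\le3/U$. ∎

**Trees.** Let $b=\lceil12L/\ln U\rceil$ and $d=\lfloor\ln m/\ln b\rfloor$. We show that $T>(d+1)s$, and hence

$$T=\Omega\Big(\frac L\epsilon\Big(1+\frac{\ln m}{\ln(2L/\ln U)}\Big)\Big).\tag{5}$$

Take $K$ complete $b$-ary trees of each height $0,\dots,d$. They have at most $4Km$ nodes in total. Assign distinct items to the leaves and $s$ separate users to each node, uniformly at random from a fixed set of $U$ items and from the $U$ users.

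The record of a node is the set of items at the leaves of its subtree. All $s$ users of a non-root node hold its record. The records of the roots are the records of the test. Unassigned users are empty.

Call a tree *full* if all its items are published. Let $J$ be the set of full trees of the least height at which at least $M$ trees are full. If there is no such height, let $J=\emptyset$.

Fix $x$ and a tree of height $j$ whose root has multiplicity zero. If $j=0$, its item is absent from the log, so the tree is not in $J$. If $j\ge1$, let $a$ be the number of trees of height $j-1$ whose roots have multiplicity $s$. These trees and the $b$ subtrees below our root are $a+b$ disjoint copies of the same pattern of users and items.

Permuting the assignments among these copies preserves both the log and the distribution of the assignment. Their indicators of being full are therefore exchangeable. If our tree is in $J$, then its $b$ subtrees are full and at most $M+b$ of the copies are full. By exchangeability, this has probability at most $((M+b)/(a+b))^b$.

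By a Chernoff bound, $a\ge K/(2s+2)\ge U^{0.6}/4$ except with probability $e^{-3L}$. For such $a$, the preceding probability is at most $U^{-b/4}\le e^{-3L}$. A union bound over at most $U$ trees verifies the hypothesis of Lemma 4.

With probability $1-o(1)$, at least $M$ trees of height $d$ have root multiplicity $s$. Their items have frequency $(d+1)s$. If $T\le(d+1)s$, then $|J|\ge M$ with probability at least $1/2-o(1)$, contradicting Lemma 4.

**Fingerprinting codes.** We use the following theorem of Tardos [22]; see also [2].

> There is a constant $C_0\ge1$ with the following property. Let $n\ge4$, $0<\beta<1/2$ and $m\ge C_0n^2\ln(n/\beta)$. There are jointly random sets $Y_1,\dots,Y_n\subseteq[m]$ and a map $\mathrm{Tr}$ from subsets of $[m]$ to subsets of $[n]$ such that, for every $C\subseteq[n]$ and every randomized rule computing $z\subseteq[m]$ from $(Y_i)_{i\in C}$, both statements below hold with probability at least $1-\beta$:
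>
> (i) $\mathrm{Tr}(z)\subseteq C$.
>
> (ii) If $C\ne\emptyset$ and $\bigcap_{i\in C}Y_i\subseteq z\subseteq\bigcup_{i\in C}Y_i$, then $\mathrm{Tr}(z)\ne\emptyset$.

We show that

$$T=\Omega(\sqrt{mL}/\epsilon).\tag{6}$$

Let $\beta=e^{-2L}$ and $n=\lfloor\sqrt{m/(3C_0L)}\rfloor$. If $n<4$, then (6) follows from (5). Otherwise, place independent codes on $K$ disjoint blocks of $m$ items, which is possible because $\ln(n/\beta)\le3L$. Use the $Kn$ codewords as the records of a test, and leave all other users empty. Let $J$ collect the results of tracing the published items of each block.

Fix $x$ and the codes of all blocks but one. The output then depends on the remaining code only through its codewords of positive multiplicity. Taking these as $C$, statements (i) and (ii) hold in all blocks except with probability $K\beta\le e^{-L}$. By (i), Lemma 4 applies.

The blocks independently have total multiplicity at least $ns/2$, each with probability at least $1/2$. So at least $M$ of them do, with probability $1-o(1)$. If $T\le ns/2$, then with probability at least $1/2$ the premise of (ii) holds in all of these blocks. This gives $|J|\ge M$ with probability at least $1/2-o(1)$, a contradiction. So $T>ns/2$, which proves (6).

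**Random partitions.** Let $\kappa=\log^*L-\log^*(L/m)$. We show that

$$T=\Omega(\kappa L/\epsilon).\tag{7}$$

By (1), $\kappa\le\lceil\log_2m\rceil$. So (7) follows from (5) when $L<4\ln U$, and we may assume $L\ge4\ln U$.

Put $\Gamma=L/m+2$, $\zeta_0=20$ and $\zeta_{k+1}=e^{\Gamma\zeta_k}$. Let $d$ now be the largest index with $\zeta_d\le K$. We have $\ln(2\Gamma\zeta_{k+1})\le2\Gamma\zeta_k$ and $\zeta_{d+1}>K\ge L$. Hence

$$\log^*L\le d+1+\log^*(40\Gamma),$$

and (1) gives $d\ge\kappa-O(1)$. In view of (5), it suffices to prove $T>ds/2$ when $d\ge1$. Write $z_j=\zeta_{d-j}$.

Take $N=Km$ items and $d$ independent, uniformly random ordered partitions of them into $K$ groups of size $m$. Call these partitions *layers*. Each group has $s$ separate users, which is possible because $dKs\le U$. Each group is independently *present* with probability $1/2$. The users of a present group hold its items, and all other users are empty.

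Let $B_j$ be the set of published items whose groups in layers $j+1,\dots,d$ are all absent. Then $B_0=\emptyset$, and $B_d$ is the set of all published items. Moreover, $B_j\setminus B_{j-1}$ is covered by the present groups of layer $j$. For a group $G$ of layer $j$, let $E_G$ be the event that $G$ is present and

$$|B_{j-1}|\le2N/z_{j-1},\qquad|G\cap B_j|\ge m/z_j.\tag{8}$$

If no $E_G$ occurs, induction gives $|B_j|\le2N/z_{j-1}+N/z_j\le2N/z_j$. In particular, $|B_d|\le N/10$.

To bound $\Pr[E_G]$, fix the log, so that (8) describes a set of outputs. Now make $G$ absent. This changes $s$ histories and, for a fixed output, adds $G\cap B_j$ to $B_{j-1}$. Since $m=N/K\le N/z_{j-1}$, every output in our set now satisfies

$$|B_{j-1}|\le3N/z_{j-1},\qquad|G\cap B_{j-1}|\ge m/z_j.\tag{9}$$

By (2), $\Pr[E_G]\le e^{\epsilon s}\big(\Pr[(9)\mid G\text{ absent}]+s\delta\big)$.

Given that $G$ is absent, condition on which groups are present, on the other layers, on the contents of the present groups of layer $j$, and on the output. These determine $B_{j-1}$ and the union $A$ of the absent groups of layer $j$. The log does not depend on how $A$ is partitioned, so $G$ is a uniformly random $m$-subset of $A$.

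By Hoeffding's inequality, $|A|\ge N/3$ except with probability $e^{-K/18}\le e^{-L}$. When $|A|\ge N/3$, a union bound over the positions in $G$ that fall in $B_{j-1}$ shows that (9) has probability at most

$$2^m(9/z_{j-1})^{m/z_j}=\exp\big(m\ln2+(m/z_j)\ln9-\Gamma m\big)\le e^{-L}.$$

Consequently,

$$\sum_G\Pr[E_G]\le dKe^{\epsilon s}(2+sU)e^{-L}\le3U^2e^{-3L/4}\le3/U.$$

On the other hand, each item has frequency at least $ds/2$ with probability at least $1/2$. So more than $N/10$ items do, with probability at least $4/9$. If $T\le ds/2$, then $|B_d|>N/10$ with probability at least $2/9$, a contradiction.

This proves (7). Together, (5), (6) and (7) give $T=\Omega(\Phi)$. ∎

### A.2 Analysis of TAPER: Proof of Theorem 3

Let $S$ and $S'$ differ in user $u_0$. Primes denote quantities computed from $S'$.

**A common set of items.** Adding items of frequency zero to $I$ does not change the output distribution. Their estimates evolve independently of the others and affect no score. They contribute a separate factor to the acceptance probability, and they are never published in an accepted run.

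We may therefore run both inputs on the set $I$ of items occurring in either log. It satisfies $|I|\le(U+1)m\le e^\Lambda$. Let $p(y)$ be the density of the transcript $y=(y^1,\dots,y^q)$ of one run on $S$. The accepted transcript has density $\nu/Z$, where

$$\nu(y)=p(y)\,e^{-\eta h}\,\mathbf 1[\|y^q-f\|_\infty\le\tau]$$

and $Z\ge1/3$ by Lemma 2.

**Stability of the weights.** Fix a transcript $y$. Since $\|f-f'\|_\infty\le1$, the scores of each $u\ne u_0$ differ by at most one between the two logs. It follows that $|h-h'|\le1$.

Suppose $h<R$, and let $B$ be the set of users $u\ne u_0$ with $g_u^{q-1}\ge R$. Then $|B|\le R-1$. Scores are nondecreasing in $j$, so every user outside $B\cup\{u_0\}$ has weight one in both logs in every round. The two weights of a user in $B$ differ by at most $1/R$. Also,

$$\|\tilde f^j-f\|_\infty\le R,\qquad\|\tilde f'^j-f\|_\infty\le R.\tag{10}$$

**Stability of the means.** Let $\Delta_j$ be the conditional mean of $y^j$ given the earlier rounds under $S$, minus the same mean under $S'$. Then $\|\Delta_1\|_2^2\le2m$. Continue to assume $h<R$, and let

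$$F_j=\{i:|y_i^j-f_i|>t_j+3R\}.$$

By (10), Step 2(c) moves no estimate outside $F_j$ in either log. The nearest point of an interval is a 1-Lipschitz function of the interval's center. So $\Delta_{j+1}$ vanishes outside $F_j$, and on $F_j$ we have, coordinatewise,

$$|\Delta_{j+1}|\le w_{u_0}^j\mathbf 1_{S_{u_0}}+w_{u_0}'^j\mathbf 1_{S'_{u_0}}+\sum_{u\in B}|w_u^j-w_u'^j|\,\mathbf 1_{S_u}.\tag{11}$$

For $i\in F_k$, the estimate $y_i^k$ is more than $t_k+2R$ away from both $f_i$ and $f_i'$. A history $H$ with positive weight in round $j$, in either log, has score below $2R$ in that log. Step 2(a) then gives

$$\sum_{k\le j}|H\cap F_k|/m_{k+1}\le3.\tag{12}$$

Measure arrays $v=(v_i^j)$ by the Euclidean seminorm

$$\|v\|^2=\sum_{j<q}\sum_{i\in F_j}(v_i^j)^2/m_{j+1}.$$

Apply (12) to each term of (11), at the last round in which its coefficient is nonzero. The first two terms have seminorm at most $\sqrt3$ each. Each of the fewer than $R$ remaining terms has seminorm at most $\sqrt3/R$. By the triangle inequality the total is at most $3\sqrt3$. Thus, whenever $h<R$,

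$$V:=\sum_{j=1}^q\frac{\|\Delta_j\|_2^2}{\sigma_j^2}\le(2+27)\frac{\eta^2}{\Lambda}.\tag{13}$$

**Privacy loss.** Under $p$,

$$\ln\frac{p(y)}{p'(y)}=X+\frac V2,\qquad X=\sum_{j=1}^q\frac{\langle\Delta_j,\xi^j\rangle}{\sigma_j^2}.$$

Each $\Delta_j$ is determined by the earlier rounds, so $\mathbb E\exp(\lambda X-\lambda^2V/2)=1$ for every $\lambda$. Taking $\lambda=8\Lambda/(29\eta)$ and using (13) gives

$$\Pr[X>8\eta,\ h<R]\le e^{-32\Lambda/29}\le e^{-\Lambda}.$$

Call $y$ *regular* if $h<R$, $X\le8\eta$ and $\|\xi^q\|_\infty\le a_q$. Transcripts with $h\ge R$ have $\nu$-mass at most $e^{-\eta R}\le e^{-\Lambda}$. By the last display and Lemma 2, all irregular transcripts together have $\nu$-mass at most $3e^{-\Lambda}$.

For regular $y$, (13) gives $V/2\le\eta$, so $p(y)\le e^{9\eta}p'(y)$. Also $e^{-\eta h}\le e^\eta e^{-\eta h'}$. By (10) and Step 2(c), or by Step 1 if $q=1$, we have $\|y^q-f\|_\infty\le t_q+R$, and hence $\|y^q-f'\|_\infty\le\tau$. Therefore every set $\mathcal O$ of transcripts satisfies

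$$\nu(\mathcal O)\le e^{10\eta}\nu'(\mathcal O)+3e^{-\Lambda}.$$

**Normalization.** Exchange the two logs and let $\mathcal O$ be the set of all transcripts. Since $Z\ge1/3$ and $9e^{-\Lambda}\le\eta$, we obtain $Z'\le(e^{10\eta}+9e^{-\Lambda})Z\le e^{11\eta}Z$. Hence, for every $\mathcal O$,

$$\frac{\nu(\mathcal O)}Z\le e^{21\eta}\,\frac{\nu'(\mathcal O)}{Z'}+9e^{-\Lambda}.$$

Step 5 is a fixed function of the transcript, so the same inequality holds for the published output. ∎
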